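# A Short Proof of the PR-IMM Guarantee for Complementary&Competitive Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Shi et al. proposed the C²IC model, in which assistant nodes boost an ally cascade and prevent a rival cascade. Their main theorem states that, under three cascade priorities, the PR-IMM algorithm returns a $(1-1/e-\varepsilon)$-approximate set with probability at least $1-n^{-\ell}$. We give a short, self-contained proof of this guarantee and of its expected running time, with the original sample sizes and exact marginal gains. One recursion shows that the objective is a coverage function for all three priorities. One time-uniform Chernoff bound then replaces the multi-stage analysis of IMM and closes a known gap in it. The printed algorithm needs the unstated assumption $OPT\ge1$, and the guarantee is false without it. When the upper limit of one loop is removed, our proof covers every $OPT>0$.

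## I. Introduction

Consider an ally seed $A$, a rival seed $R$, and two paths $A\to B\to v$ and $R\to D\to v$. Suppose that only a boosted cascade can cross the edge $(B,v)$, that the other edges always succeed, and that ties favor the ally. Without assistants, $v$ adopts the rival. An assistant at $D$ protects $v$, and an assistant at $B$ wins $v$ for the ally. Choosing both does for $v$ exactly what the better one does alone.

We show that this happens on every graph, under each of the three priorities that Shi et al. [1] classify as monotone and submodular (M-S). This leads to a simple proof of their main result, the guarantee for PR-IMM [1, Theorem 3]. The proof has three steps.

- **Coverage.** We encode a node's activation time and cascade as one number. Under an M-S priority, its value for an assistant set is the minimum of its values for the individual assistants (Lemma 1).
- **Accuracy.** Three applications of one inequality, valid for all sample sizes at once, give the approximation ratio (Lemma 4). No conditioning on rounds and no fresh samples are needed.
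- **Time.** One tail estimate and one sum bound the expected running time (Lemma 5).

The result is Theorem 1. It applies to the printed sampling loop when $OPT\ge1$, and to the loop without its upper limit when $OPT>0$. Remark 1 shows that this distinction is necessary. We do not treat the other priorities.

## II. Related Works

The existing argument for the theorem has two parts. The first is monotonicity and submodularity. One version of [1] leaves this unproved, and another argues by listing state transformations and by analogy with the model of Budak et al. [2]. The closest complete arguments we know use shortest paths in the live-edge graphs of Kempe et al. [3]. Tong et al. [4] treat competing cascades under a common priority order. Furutani et al. [5] obtain a coverage representation in a model that contains the rival-only case. Our labels build on these ideas and also handle boosting, which changes both the usable edges and the arrival times.

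The second part is imported from the IMM algorithm of Tang et al. [6], which rests on reverse sampling [7]. The IMM analysis is a chain of lemmas for fixed sample sizes. Chen [8] observed that they do not apply to the random number of samples that the algorithm draws. He gave two repairs, both of which change the algorithm, and asked whether a change is needed. Our proof shows that it is not (Remark 2). We keep the parameters of [6] and its way of splitting the error. Time-uniform Chernoff bounds are classical; see Ville [9] and Howard et al. [10].

## III. Influence Spread Model

### A. C²IC Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ edges and probabilities $p_{uv}\le p^+_{uv}$. We are given disjoint seed sets $S_a$ and $S_r$. Assistants are chosen from $U=V\setminus(S_a\cup S_r)$.

There are four cascades: ally $C_a$, boosted ally $C_a^+$, rival $C_r$, and preventing $C_r^-$. At time $0$, the nodes of $S_a$ are $C_a$-active and those of $S_r$ are $C_r$-active. A node $u$ activated at time $t$ tries once, at time $t+1$, to pass its cascade to each inactive out-neighbor $v$. It succeeds with probability $p^+_{uv}$ if the cascade is $C_a^+$, and with probability $p_{uv}$ otherwise.

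Among simultaneous arrivals, a node adopts the cascade of highest priority. If the node is an assistant, it then turns $C_a$ into $C_a^+$, or $C_r$ into $C_r^-$. Active nodes never change state.

The three M-S priorities are
$$C_a^+\succ C_a\succ C_r^-\succ C_r,\qquad C_a^+\succ C_r^-\succ C_r\succ C_a,\qquad C_r^-\succ C_r\succ C_a^+\succ C_a .$$
We fix any one of them and use only the following property.

**(P)** $C_a^+$ precedes $C_a$, and $C_r^-$ immediately precedes $C_r$.

### B. Augmented Realization

Each edge is tried at most once, so its outcome can be drawn in advance. Independently for each edge $(u,v)$, declare it *live* with probability $p_{uv}$, declare it *live-upon-boost* with probability $p^+_{uv}-p_{uv}$, and otherwise delete it. Fix such a realization.

Give the cascades ranks $0,\frac14,\frac12,\frac34$ in order of decreasing priority. A node that becomes $X$-active at time $t$ has *label* $t+\operatorname{rank}(X)$, and we call $X$ the *type* of this label. A node that stays inactive has label $\infty$. Every label *can use* live edges, and only labels of type $C_a^+$ can use live-upon-boost edges. Let $x^*$ be the label obtained from $x$ by turning $C_a$ into $C_a^+$ or $C_r$ into $C_r^-$. For all other labels, $x^*=x$.

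The labels of the seeds are fixed and smaller than $1$. For an assistant set $S$, the label of each $v\in U$ satisfies
$$x_S(v)=\begin{cases}z^*,&v\in S,\\ z,&v\notin S,\end{cases}\qquad z=\min\{x_S(u)+1:\ x_S(u)\text{ can use }(u,v)\},\tag{1}$$
where $\min\emptyset=\infty$. This system has a unique solution, because the labels up to time $t$ determine those at time $t+1$.

### C. Priority Setting

Let $b=x_\emptyset$ be the *baseline* labeling. Its finite labels have type $C_a$ or $C_r$, so they use only live edges, and
$$b(v)\le b(u)+1\quad\text{for every live edge }(u,v).\tag{2}$$

**Definition 1 (offer).** A node $s\in U$ with $b(s)<\infty$ *offers* the label $b(s)^*$ to itself. If $s$ offers $x$ to $u$, $x$ can use $(u,v)$, and $x+1<b(v)$, then $s$ also offers $x+1$ to $v$. In that case we say the offer is *passed* to $v$.

The offers of $s$ do not depend on the other assistants. Every offer to $v$ has type $C_a^+$ or $C_r^-$ and is smaller than $b(v)$. Seeds receive no offers.

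**Lemma 1.**

(a) Every offer $x$ to $v$ satisfies $x\le b(v)^*$. If $x$ has type $C_r^-$, then $b(v)$ has type $C_r$ and $x=b(v)^*$. Hence offers of type $C_a^+$ to $v$ are smaller than offers of type $C_r^-$ to $v$.

(b) $x_S(v)$ is the least offer made to $v$ by a node of $S$, or $b(v)$ if there is no such offer.

*Proof.* (a) An offer of type $C_r^-$ has crossed some number $j$ of live edges from a node $s$ whose baseline type is $C_r$. By (P), $x=b(s)+j-\frac14$. By (2), $x<b(v)\le b(s)+j=x+\frac14$. So $b(v)=b(s)+j$, which has type $C_r$, and $x=b(v)^*$.

Now let $x$ have type $C_a^+$. By (P), $b(v)^*$ is either $\infty$, or the largest label below $b(v)$, or the largest label of type $C_a^+$ below $b(v)$. So $x<b(v)$ gives $x\le b(v)^*$.

(b) Let $y(v)$ be the claimed value; note that $y\le b$. We check that $y$ solves (1). Fix $v\in U$ and put
$$z=\min\{y(u)+1:\ y(u)\text{ can use }(u,v)\}.$$
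We claim that $z$ is the minimum of $b(v)$ and the offers from $S$ that are passed to $v$.

First, $z\le b(v)$, because $y\le b$ and the baseline uses only live edges. Next, if an offer $x$ is passed from $u$ to $v$, then $y(u)\le x$. By (a), $y(u)$ has type $C_a^+$ whenever $x$ does. So $y(u)$ can use $(u,v)$, and $z\le x+1$. Conversely, suppose $z=y(u)+1<b(v)$. By (2), $y(u)\ne b(u)$, so $y(u)$ is an offer, and it is passed to $v$. This proves the claim.

If $v\notin S$, the claim says that $y(v)=z$. If $v\in S$, it says that $y(v)=\min\{z,b(v)^*\}$. This equals $z^*$: either $z=b(v)$, or $z$ is an offer and so $z^*=z\le b(v)^*$ by (a). ∎

## IV. Problem Definition

Let $\sigma_a(S)$ be the expected number of nodes that are $C_a$- or $C_a^+$-active. Let $\sigma_r(S)$ be the expected number of $C_r$-active nodes. For $\lambda\in[0,1]$, put
$$f(S)=\sigma_a(S)-\sigma_a(\emptyset),\qquad g(S)=\sigma_r(\emptyset)-\sigma_r(S),\qquad h=\lambda f+(1-\lambda)g .$$

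**Problem 1 (C²IM).** Given $1\le k\le|U|$, find a set $S\subseteq U$ of $k$ nodes that maximizes $h(S)$.

Let $S^*$ be optimal, and write $OPT=h(S^*)$ and $\mu=OPT/n$. We assume $OPT>0$; otherwise Lemma 2 below shows that every set is optimal.

## V. Problem Solution for M-S Case

### A. Partial Realization Sketch

A *PR-sketch* $R$ is generated by a backward breadth-first search from a uniformly random root $v$. The search reveals the edges entering each non-seed node that it reaches, and follows those that are not deleted. Let $|R|$ be the number of nodes and edges in $R$, and let $EPT$ be the expected time to generate $R$.

The sketch contains every surviving edge that enters one of its non-seed nodes. So (1) gives the same labels on $R$ as on the whole realization. Let $gain(S,R)$ be $\lambda$ times the increase that $S$ causes in the indicator "$v$ is $C_a$- or $C_a^+$-active", plus $1-\lambda$ times the decrease in the indicator "$v$ is $C_r$-active". Then $\mathbb E[gain(S,R)]=h(S)/n$.

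**Lemma 2.** There are sets $T_R^a,T_R^r\subseteq U$, computable in time $O(|R|)$, such that for every $S\subseteq U$,
$$gain(S,R)=\lambda\,\mathbf 1[S\cap T^a_R\neq\emptyset]+(1-\lambda)\,\mathbf 1[S\cap T^r_R\ne\emptyset].$$
In particular, gains lie in $[0,1]$, and $f$, $g$ and $h$ are monotone and submodular.

*Proof.* Let $B$ and $P$ be the sets of nodes that offer $v$ a label of type $C_a^+$ and $C_r^-$, respectively. By Lemma 1, if $S$ meets $B$, then $v$ is $C_a^+$-active. If $S$ meets $P$ but not $B$, then $v$ changes from $C_r$-active to $C_r^-$-active. Otherwise $v$ keeps its baseline label. So we take $T_R^a=B$ unless $b(v)$ has type $C_a$, and $T^r_R=B\cup P$ if $b(v)$ has type $C_r$. In the remaining cases the sets are empty.

A forward search computes $b$, and one backward search finds each of $B$ and $P$. The Appendix gives the details. ∎

Let $R_1,R_2,\dots$ be independent sketches, and put $\Phi_t(S)=\sum_{j\le t}gain(S,R_j)$. The procedure Greedy$(t)$ starts from $\emptyset$ and, $k$ times, adds a node of largest marginal gain for $\Phi_t$.

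Put $\delta=1-1/e$. For a monotone submodular function that vanishes on $\emptyset$, the greedy $k$-set has at least $\delta$ times the value of every $k$-set [11]. Hence the output $S$ of Greedy$(t)$ satisfies
$$\Phi_t(S)\ge\delta\,\Phi_t(S^*).\tag{3}$$
As is usual for coverage problems, Greedy$(t)$ runs in time $O(k+\sum_{j\le t}|R_j|)$. The Appendix verifies this for our two weights.

### B. PR-IMM Algorithm

Let $0<\varepsilon<1$ and $\ell>0$, and put $\ell'=\ell+\log2/\log n$. The parameters of [1] are
$$\alpha=\delta\sqrt{\ell'\log n+\log2},\qquad \beta=\sqrt{\delta\Big(\ell'\log n+\log\tbinom nk+\log2\Big)},\qquad \Gamma=\frac{2(\alpha+\beta)^2}{\varepsilon^2},$$
$$\theta_i=2^i\Lambda,\qquad \Lambda=\Big(1+\frac{\sqrt2}{3}\varepsilon\Big)\frac{\log\binom nk+\ell'\log n+\log\log_2n}{\varepsilon^2}.$$

> **Algorithm 1: PR-IMM**
>
> 1. Set $LB=1$.
> 2. For $i=1,\dots,\lfloor\log_2n\rfloor-1$:
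>    - Extend the sample to $t=\lceil\theta_i\rceil$ sketches, and let $S=\text{Greedy}(t)$.
>    - If $\Phi_t(S)\ge(1+\sqrt2\varepsilon)\,t\,2^{-i}$, set $LB=n\Phi_t(S)/((1+\sqrt2\varepsilon)t)$ and leave the loop.
> 3. Extend the same sample, if necessary, until its size $N$ is at least $n\Gamma/LB$.
> 4. Return Greedy$(N)$.

The *uncapped* version lets $i$ run through all positive integers.

We read the pseudocode of [1] as its analysis requires: the gain routines compute exact marginal gains, and the test uses the average gain. Our $\ell'$ is the one that gives the identity $2n^{-\ell'}=n^{-\ell}$ used there. The printed value $\ell(1+\log2/\log n)$ works equally well when $\ell\ge1$.

We need Ville's inequality [9]: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\exists t: M_t\ge c]\le1/c$ for every $c>0$.

**Lemma 3.** Let $X_t=Y_1+\dots+Y_t$, where the $Y_j\in[0,1]$ are independent with mean $p$. Let $A,q,\eta>0$.

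(a) If $p\le q$, then
$$\Pr\big[\exists t:\ X_t\ge(1+\eta)\max\{A,tq\}\big]\le\exp\Big(-\frac{\eta^2A}{2+2\eta/3}\Big).$$

(b) If $p\ge q$ and $\eta<1$, then
$$\Pr\big[\exists t\ge A/q:\ X_t\le(1-\eta)tq\big]\le\exp(-\eta^2A/2).$$

*Proof.* Put $z=1+\eta$ in (a) and $z=1-\eta$ in (b). By convexity,
$$\mathbb E[z^{Y_j}]\le1+(z-1)p\le e^{(z-1)q}.\tag{4}$$
So $M_t=z^{X_t}e^{-(z-1)qt}$ is a supermartingale. If either event occurs at time $t$, then
$$\log M_t\ge(z\log z-z+1)\max\{A,tq\}\ge(z\log z-z+1)A .$$
Apply Ville's inequality, together with the standard estimates $z\log z-z+1\ge\eta^2/(2+2\eta/3)$ in (a) and $z\log z-z+1\ge\eta^2/2$ in (b). ∎

**Lemma 4.** Suppose that $OPT\ge1$ or that the loop is uncapped. With probability at least $1-n^{-\ell}$, the output $S$ satisfies $h(S)\ge(\delta-\varepsilon)OPT$.

*Proof.* We may assume $\varepsilon<\delta$. Put $\varepsilon_1=\varepsilon\alpha/(\alpha+\beta)$ and $\varepsilon_2=\varepsilon-\varepsilon_1$, so that $\varepsilon_1^2\Gamma=2\alpha^2$ and $\varepsilon_2^2\Gamma=2\beta^2$. Call a $k$-set $S\subseteq U$ *bad* if $h(S)<(\delta-\varepsilon)OPT$. Consider three statements about the infinite sequence of sketches.

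1. *$\Phi_t(S)<(1+\sqrt2\varepsilon)\max\{\Lambda,t\mu\}$ for every $k$-set $S\subseteq U$ and every $t$.*

   Apply Lemma 3(a) to each $S$, with $q=\mu$, $A=\Lambda$ and $\eta=\sqrt2\varepsilon$. By the definition of $\Lambda$ and a union bound, the statement fails with probability at most $n^{-\ell'}$.

2. *$\delta\,\Phi_t(S^*)>(\delta-\varepsilon_1)t\mu$ for every $t\ge\Gamma/\mu$.*

   Apply Lemma 3(b) with $q=\mu$, $A=\Gamma$ and $\eta=\varepsilon_1/\delta$. The statement fails with probability at most $e^{-\alpha^2/\delta^2}=n^{-\ell'}/2$.

3. *$\Phi_t(S)<(\delta-\varepsilon_1)t\mu$ for every bad $S$ and every $t\ge\Gamma/\mu$.*

   Apply Lemma 3(a) to each bad $S$, with $q=(\delta-\varepsilon)\mu$, $A=(\delta-\varepsilon)\Gamma$ and $\eta=\varepsilon_2/(\delta-\varepsilon)$. Here
   $$\frac{\eta^2A}{2+2\eta/3}=\frac{\varepsilon_2^2\Gamma}{2(\delta-\varepsilon)+2\varepsilon_2/3}\ge\frac{\beta^2}{\delta}.$$
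   So the statement fails with probability at most $\binom nk e^{-\beta^2/\delta}=n^{-\ell'}/2$.

All three statements hold with probability at least $1-2n^{-\ell'}=1-n^{-\ell}$. Assume that they do.

If the test in round $i$ succeeds, then $\Phi_t(S)\ge(1+\sqrt2\varepsilon)\Lambda$, because $t\ge\theta_i$. Statement 1 then forces $\Phi_t(S)<(1+\sqrt2\varepsilon)t\mu$, that is, $LB<OPT$. If the capped loop runs out, then $LB=1\le OPT$. The uncapped loop stops almost surely, by Lemma 5 below.

Thus $N\ge\Gamma/\mu$. By (3) and statement 2, the output satisfies $\Phi_N(S)>(\delta-\varepsilon_1)N\mu$. By statement 3, it is not bad. ∎

**Lemma 5.** Both versions run in expected time $O\big(EPT\,(k+\ell)\,\varepsilon^{-2}\mu^{-1}\log n\big)$.

*Proof.* Let $I$ be the first round whose test would succeed without the cap. If the loop ends by a successful test, then $LB\ge n/2^I$. If it runs out, then $I>\log_2n-1$, so $LB=1>n/2^{I+1}$.

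Hence there is an integer $K\ge k$, with $K=O((k+\ell)\varepsilon^{-2}\log n)$, such that round $i$ uses at most $K2^i$ sketches and $N\le K2^I$. Let $c_j\ge1$ be the time to generate $R_j$. Gain computation and greedy selection take linear time, so the total time is
$$O\Big(\sum_{i\ge1}\mathbf 1[I\ge i]\sum_{j\le K2^i}c_j\Big).\tag{5}$$

We claim that, for all $i\ge0$ and all $j$,
$$\Pr[I>i\mid c_j]\le2\exp(-2^i\mu/16).\tag{6}$$
If $2^i\mu<8$, the right side exceeds $1$. Otherwise put $t=\lceil\theta_i\rceil$, and note that $t\ge2^{i-1}$ because $\Lambda\ge\log2$. If test $i$ fails, then (3) and $(1+\sqrt2)/\delta<4$ give
$$\Phi_t(S^*)<4t2^{-i}\le t\mu/2 .$$
At least $t-1$ of the summands of $\Phi_t(S^*)$ are independent of $c_j$. By Markov's inequality and (4) with $z=\frac12$, the conditional probability of this event is at most
$$2^{t\mu/2}e^{-(t-1)\mu/2}\le2e^{-t\mu/8}.$$
This proves (6).

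By (6), the expectation of (5) is $O\big(K\cdot EPT\sum_{i\ge0}2^ie^{-2^i\mu/16}\big)$. The sum is at most $2\int_0^\infty e^{-x\mu/16}dx=32/\mu$. ∎

Since $\mu^{-1}=n/OPT\le(n+m)/OPT$, Lemmas 4 and 5 give the main theorem.

**Theorem 1.** Fix any of the three M-S priorities, any $\lambda\in[0,1]$, $0<\varepsilon<1$ and $\ell>0$. If $OPT\ge1$, then PR-IMM returns a $(1-1/e-\varepsilon)$-approximate solution to C²IM with probability at least $1-n^{-\ell}$. Its expected running time is
$$O\Big(\frac{EPT}{OPT}(k+\ell)(n+m)\,\varepsilon^{-2}\log n\Big).$$
The uncapped version has the same guarantees for every $OPT>0$.

**Remark 1 (the cap).** The theorem in [1] does not mention $OPT\ge1$, but the capped algorithm needs some such assumption. Take three nodes: a rival seed and two candidates. Join the seed to one candidate by a single edge with $p_{uv}=p^+_{uv}=p$. Let $k=\ell=1$, $\lambda=0$ and $\varepsilon<\delta$, so that $OPT=p$.

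The number of sketches does not depend on $p$. As $p\to0$, all sampled gains are zero with probability tending to $1$, and tie-breaking decides the output. For one of the two placements of the edge, the worthless candidate is returned with probability at least $\frac12-o(1)$. This exceeds $n^{-\ell}=\frac13$.

**Remark 2 (IMM).** The proof of Lemma 4 uses only (3) and independent gains in $[0,1]$ with mean $h(S)/n$. It therefore applies to reverse reachable sets in classical influence maximization, where $OPT\ge1$ always holds. So IMM [6] meets its approximation guarantee without either of the changes proposed in [8].

## Appendix: Linear-Time Routines

We use unit-cost arithmetic and lazily initialized arrays. The graph and a list of $U$ are given in memory.

**Finding $B$ and $P$.** Let $R$ have $\nu$ nodes and root $v$. A breadth-first search from the seeds computes $b$ from (1), one time step after another.

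For $X\in\{C_a^+,C_r^-\}$, keep only the edges that type $X$ can use. Let $c(u)$ be the largest integer $t\le2\nu$ with $t+\operatorname{rank}(X)<b(u)$. The bound $2\nu$ loses nothing: offers start before time $\nu$, and removing a cycle from an offer's route only makes it earlier.

Let $D(u)$ be the maximum of $\min_i(c(u_i)-i)$ over all paths $u=u_0,\dots,u_j=v$. By Definition 1, a node $s\in U$ offers $v$ a label of type $X$ exactly when $b(s)^*$ has type $X$ and $\lfloor b(s)\rfloor\le D(s)$. Moreover,
$$D(v)=c(v),\qquad D(u)=\min\Big\{c(u),\ \max_{(u,w)}D(w)-1\Big\}\quad(u\ne v).$$
Scan the nodes in decreasing order of $D$, using buckets $2\nu,\dots,0$ as in Dial's algorithm [12]. Fix $D(u)$ when the first out-neighbor of $u$ is scanned, and discard negative values. This takes time $O(|R|)$.

**Greedy selection.** Put $W=\sum_{j\le t}|R_j|$, so $W\ge t$. For each node that occurs in the sketches, count the sets $T^a_{R_j}$ and the sets $T^r_{R_j}$ that contain it and are not yet hit. Each set is scanned when it is first hit, so there are $O(W)$ unit decrements in total.

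After division by $\max\{\lambda,1-\lambda\}$, a node's marginal gain is a key $y_1+\rho y_2$. Here $y_1,y_2\le t$ are its two counts in a suitable order, and $\rho\in[0,1]$ is fixed. The selected keys sum to at most $2t$. Keep the nodes in buckets by the integer part of the key. The top nonempty bucket only moves down.

Before the first selection from bucket $j$, radix-sort its nodes by $y_2$ in base $\lfloor\sqrt t\rfloor+1$. Distribute them by $y_1$ into $j+1$ sorted linked lists, grouping equal values of $y_2$. No node enters this bucket later. A decrement of $y_1$ removes a node from the bucket. A decrement of $y_2$ either removes it or moves it to an adjacent, possibly new, group. Each of these operations takes constant time.

A selection compares $j+1$ list heads, which costs $O(t+k)$ over all selections. The distinct values of $j$ that are used sum to at most $2t$. So there are $O(\sqrt t)$ sorts, each costing $O(\sqrt t)$ plus $O(1)$ per node, and a node is sorted again only after a decrement. If all marginal gains become zero, fill the set with unused nodes from the list of $U$. The total time is $O(W+k)$.
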